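\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Polynomial Invariants of Drifting Linear Loops\\ Need Linear Degree to See the Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schreuder, Winkler, Kov\'acs and Ong bound the moments of program variables upon termination by combining polynomial martingale invariants with a postcondition and general moment inequalities. We prove a degree lower bound for every derivation of this form. It applies to linear loops with guard $x\ge0$, where $x$ is a non-degenerate random walk with negative drift, the samples have an exponential moment, and each eigenvalue of the update matrix is $1$ or has modulus below $1$. For a large initial value $x_0$, the amount by which $x$ overshoots zero can be replaced by any bounded quantity, and the runs slightly reweighted, so that all invariants of degree up to $cx_0$ keep their expected values. A variant of the construction respects every almost sure postcondition.

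For the running example of Schreuder et al., large $x_0$ and all degrees from $2$ to $cx_0$, three of their intervals are exactly optimal, and a fourth can be narrowed by exactly $4$ at either end. The linear order is tight on this example: reducing the width of the runtime interval from $2$ to any smaller positive constant takes degree $\Theta(x_0)$.
\end{abstract}

\section{Introduction}

Martingales turn questions about probabilistic loops into linear algebra. Once the Optional Stopping Theorem (OST) applies, each polynomial martingale yields an equation between moments of the terminal state. In this paper we ask \emph{how much these equations reveal} at a given degree.

\paragraph{Problem setting.}
Schreuder, Winkler, Kov\'acs and Ong~\cite{SWKO} establish the OST for polynomial invariants of linear loops, assuming enough finite moments of the runtime. Their extension of \texttt{Polar}~\cite{Polar} then derives symbolic bounds from the invariants and a postcondition. For the loop in Figure~\ref{fig:loop}, with runtime $T$, it obtains
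\begin{equation}\label{eq:wald}
2x_0\le\E(k_T)\le2x_0+2 .
\end{equation}
The true value is $2x_0+\frac23+o(1)$ as $x_0\to\infty$. There are three natural ways to try to close such a gap: add derivation rules, strengthen the postcondition, or synthesise invariants of higher degree. The last looks promising, because \eqref{eq:wald} uses a single linear invariant, while this loop has valid invariants of every degree.

\begin{figure}[ht]
\centering
\begin{tabular}{l}
$x:=x_0;\ y:=y_0;\ z:=z_0;\ k:=0$\\
\textbf{while} $x\ge0$ \textbf{do}\\
\quad $\xi\sim\mathrm{Uniform}(0,1);\ g_1\sim\mathrm{Normal}(1,2);\ g_2\sim\mathrm{Normal}(-2,4)$\\
\quad $k:=k+1;\ x:=x-\xi;\ y:=y+g_1-\xi;\ z:=z+y+g_2$
\end{tabular}
\caption{The running example of~\cite{SWKO}. The second parameter of Normal is the variance.}
\label{fig:loop}
\end{figure}

\paragraph{Our approach.}
We construct false terminal distributions that satisfy all premises of such a derivation. Every derived bound must hold for them too. To build one, we change the \emph{overshoot} $-x_T$ and reweight the runs. The weights exist because an invariant of degree at most $cx_0$ varies slowly, on average, near the states where the loop exits. We prove this by a weighted Bernstein inequality along the boundary of the guard, which the martingale equation extends across that boundary.

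\paragraph{Our contributions.}
Our results concern the \emph{drifting loops} of Definition~\ref{def:loop}, with $x_0$ large. This class contains both benchmarks of~\cite{SWKO}. The theorems are proved in the appendices.
\begin{itemize}
\item Invariants of degree up to $cx_0$ cannot detect a bounded change of the overshoot (Theorem~\ref{thm:perturb}). Even under the strongest postcondition, the overshoot can be confined to any fixed set whose probability stays bounded away from zero (Theorem~\ref{thm:post}). The degree needed to rule this out is thus exponential in the bit length of $x_0$.
\item For Figure~\ref{fig:loop}, degree $O(x_0)$ and the integrality of $k$ determine the expected runtime to any fixed accuracy (Theorem~\ref{thm:upper}). So the linear order cannot be raised.
\item For Figure~\ref{fig:loop} and degrees from $2$ to $cx_0$, we find the best derivable interval for four of the moments treated in~\cite{SWKO}, and the order of its width for three more (Corollary~\ref{cor:table}).
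\end{itemize}

\section{Drifting Loops, Invariants and Models}

A state is a pair $X=(k,u)$, where $k$ counts iterations and $u\in\R^N$. The first coordinate of $u$ is called $x$. The initial state is $X_0=(0,u_0)$.

\begin{definition}[Drifting Loop]\label{def:loop}
A \emph{drifting loop} has the form
\[
\textbf{while } x\ge0\textbf{ do }\ k:=k+1;\ u:=Au+r,
\]
where the samples $r\in\R^N$ of different iterations are independent and identically distributed, and
\begin{enumerate}[(i)]
\item every eigenvalue of $A$ equals $1$ or has modulus less than $1$;
\item $\E(e^{a|r|})<\infty$ for some $a>0$;
\item the update of $x$ is $x:=x-\xi$, where the sample $\xi$ has mean $\mu>0$ and positive variance.
\end{enumerate}
Its runtime is $T=\min\{k:x_k<0\}$.
\end{definition}

The coordinates of $r$ may be dependent, discrete, constant or unbounded, and Jordan blocks may have any size. Let $\Pi$ be the spectral projection of $A$ for the eigenvalue $1$. The \emph{noise space} $V$ is the smallest $A$-invariant subspace that almost surely contains $\Pi(r-\E r)$. By (iii), the coordinate $x$ does not vanish on $V$.

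\begin{example}\label{ex:loops}
Figure~\ref{fig:loop} is a drifting loop with $u=(x,y,z)$, $\mu=\frac12$ and $V=\R^3$. The second benchmark~\cite[Figure~2]{SWKO} draws $z$ from the mixture $\frac7{10}\mathrm{Normal}(-1,1)+\frac3{10}\mathrm{Normal}(1,1)$ and adds it to $x$. Here $A=\mathrm{diag}(1,0)$, $\mu=\frac25$, and $V$ is the $x$-axis.
\end{example}

\paragraph{Invariants and models.}
As in~\cite{SWKO}, an \emph{invariant} is a polynomial $p$ with
\[
\E\,p(k+1,Au+r)=p(k,u)\qquad\text{for all }k,u .
\]
In a drifting loop $T$ has an exponential tail, so $\max_{k\le T}|X_k|$ has all moments. By dominated convergence, $\E\,p(X_T)=p(X_0)$ for every invariant. A \emph{postcondition} is a Borel set that contains $X_T$ almost surely.

\begin{definition}[Model]
Fix the initial state. A \emph{$d$-model} is a probability measure $\nu$ on states, with all moments finite, such that $\int p\,d\nu=p(X_0)$ for all invariants $p$ of degree at most $d$. Given a postcondition $S$ and a polynomial $g$, the \emph{derivable interval} $\mathcal I_d(g)$ is the closure of the set of values $\int g\,d\nu$, taken over all $d$-models with $\nu(S)=1$.
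\end{definition}

\begin{remark}
The bound derivation of~\cite[Section~4.2]{SWKO} rearranges the equations $\E\,p(X_T)=p(X_0)$ and applies sign rules and the inequalities of Jensen and Cauchy--Schwarz. Such steps are valid for every distribution with finite moments. Hence any interval obtained from $S$ and invariants of degree at most $d$ contains $\mathcal I_d(g)$. This remains true if one adds further rules of this kind, such as sum-of-squares reasoning of unlimited degree.
\end{remark}

\section{The Degree Needed to See the Overshoot}

\begin{example}
In Figure~\ref{fig:loop}, the polynomials $k+2x$ and $3k^2+12kx+12x^2+2x$ are invariants. Pretend that the loop always ends with $x=-1$. Both equations still hold if $k$ has mean $2(x_0+1)$ and variance $\frac23(x_0+1)$. Each further degree prescribes one more moment of $k$. The question is for how long the prescribed moments belong to a probability distribution.
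\end{example}

Our first theorem answers this for all variables at once.

\begin{theorem}[Invisible Perturbations]\label{thm:perturb}
Fix a drifting loop, $R\ge1$ and $\varepsilon\in(0,1)$. There are $c,h_0>0$ such that the following holds for every initial state with $x_0\ge h_0$. Let $\Delta$ be a random vector in $V$, depending arbitrarily on the run, with $|\Delta|\le R(1+|x_T|)$. Then there is a random weight $W\in[1-\varepsilon,1+\varepsilon]$ with
\[
\E\big(W\,p(T,u_T+\Delta)\big)=p(X_0)
\]
for every invariant $p$ of degree at most $cx_0$.
\end{theorem}

Taking $p=1$ gives $\E W=1$, so the reweighted law of $(T,u_T+\Delta)$ is a model. Its states need not be reachable, however, and a strong postcondition might exclude them. The next theorem removes this possibility.

Let $\mathbb G$ be the closed subgroup of $\R$ generated by the support of $\xi$. Call a Borel set $E\subseteq(-\infty,0)$ \emph{persistent} if $\liminf\Prob(x_T\in E)>0$ as $x_0\to\infty$ in $\mathbb G$. When $\mathbb G=\R$, the renewal theorem shows that $-x_T$ converges in law to the density $\Prob(H>t)/\E H$ on $t>0$. Here $H$ is the first positive partial sum of the samples $\xi$~\cite[Chapter~3]{Gut}. So every nonempty open interval in $(-1,0)$ is persistent for Figure~\ref{fig:loop}. The same holds in $(-\infty,0)$ for the second benchmark.

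\begin{theorem}[Arbitrary Postconditions]\label{thm:post}
Fix a drifting loop and a persistent set $E$. There are $c,h_0>0$ such that, for every initial state with $h_0\le x_0\in\mathbb G$ and every $d\le cx_0$, some $d$-model is concentrated on $\{x\in E\}$ and is absolutely continuous with respect to the law of $X_T$. In particular, this model satisfies every postcondition.
\end{theorem}

We prove both theorems in Appendix~\ref{app:lower}.

\paragraph{A matching upper bound.}
For Figure~\ref{fig:loop} we use the postcondition
\[
S_0=\{-1\le x\le0,\ k\in\{1,2,\dots\}\},
\]
which is that of~\cite{SWKO} together with the integrality of $k$.

\begin{theorem}[Linear Degree Suffices]\label{thm:upper}
Consider Figure~\ref{fig:loop} with postcondition $S_0$. For every $\varepsilon>0$ there is $C$ such that $x_0\ge C$ and $d\ge Cx_0$ imply
\[
\mathcal I_d(k)\subseteq\big[2x_0+\tfrac23-\varepsilon,\ 2x_0+\tfrac23+\varepsilon\big].
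\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Now fix a target width $\gamma\in(0,2)$ and any postcondition contained in $S_0$. Apply Theorem~\ref{thm:post} to short intervals next to $0$ and $-1$, and use the invariant $k+2x$. Together with Theorem~\ref{thm:upper}, this shows that the least $d$ for which $\mathcal I_d(k)$ has width at most $\gamma$ is $\Theta(x_0)$.

\section{Examples of Optimal Bounds}

We now measure how far the bounds in~\cite[Table~1]{SWKO} can be improved.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
$g$ & bounds on $\E(g_T)$ in~\cite{SWKO} & $\mathcal I_d(g)$\\\hline
$k$ & $[2x_0,\ 2x_0+2]$ & the same\\
$y$ & $[x_0+y_0,\ x_0+y_0+1]$ & the same\\
$kx$ & $[-2x_0-2,\ 0]$ & the same\\
$k^2$ & $4x_0^2+[\frac23x_0-4,\ \frac{26}3x_0+\frac{26}3]$ & $4x_0^2+[\frac23x_0,\ \frac{26}3x_0+\frac{14}3]$\\
$xy,\ y^2,\ z$ & width $\Theta(x_0+|y_0|)$ & width $\Theta(|x_0+y_0|+\sqrt{x_0})$
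\end{tabular}
\caption{Best derivable bounds for Figure~\ref{fig:loop}.}
\label{tab:bounds}
\end{table}

\begin{corollary}\label{cor:table}
There are absolute constants $c,h_0>0$ such that the last column of Table~\ref{tab:bounds} holds for the postcondition $S_0$ whenever $x_0\ge h_0$ and $2\le d\le cx_0$, uniformly in $y_0$ and $z_0$.
\end{corollary}

\begin{proof}
Write $o=-x\in[0,1]$ and $\bar y=x_0+y_0$, and let $\E_\nu$ denote expectation in a model. The invariants $k+2x$, $x+y$ and $3k^2+12kx+12x^2+2x$ give
\[
\E_\nu k=2x_0+2\E_\nu o,\qquad \E_\nu y=\bar y+\E_\nu o,\qquad
\E_\nu k^2=4x_0^2+\tfrac23(x_0+\E_\nu o)+4\E_\nu\big(o(k-o)\big).
\]
Moreover $0\le\E_\nu(ko)\le\E_\nu k$, and
\[
0\le\E_\nu\big(o(k-o)\big)=2x_0+1-\E_\nu\big((1-o)(k+1-o)\big)\le2x_0+1 .
\]
So the first four intervals contain the values of all models. Their endpoints are attained by models with $o\equiv0$ and $o\equiv1$. Theorem~\ref{thm:perturb} provides such models, with $\varepsilon=\frac12$ and $\Delta$ changing only $x$.

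The invariants $14x+3(x+y)^2$ and $z+x^2+2xy-3x$ show that $\E_\nu y^2$ and $\E_\nu z$ each equal a function of the initial state, minus $2\E_\nu(xy)$, plus $O(1)$. It remains to treat $xy$. The first of these invariants gives
\[
|\E_\nu(xy)|\le\E_\nu|y|\le1+\sqrt{\bar y^2+\tfrac{14}3(x_0+1)} .
\]
Conversely, apply Theorem~\ref{thm:perturb} once with $o=1_{\{y_T>0\}}$ and once with $o=1_{\{y_T<0\}}$. The two values of $\E_\nu(xy)$ differ by at least $\frac12\E|y_T|$. We have $\E|y_T|\ge|\bar y|-1$. Given all samples $\xi$, the variable $y_T$ is normal with variance $2T\ge2x_0$, so also $\E|y_T|\ge\sqrt{4x_0/\pi}$.
\end{proof}

\begin{example}
For the second benchmark, \cite{SWKO} supplies the facts $\E(x_T)\ge-1.3$ and $\E(x_T^2)\le2.3$ by hand and derives $\frac52x_0\le\E(k_T)\le\frac52x_0+\frac{13}4$. For large $x_0$, Theorem~\ref{thm:perturb} gives models with $x\equiv0$ and with $x\equiv-1.3$. Both satisfy $x\le0$ and the supplied facts, and they attain the two endpoints. This interval too is optimal up to degree $cx_0$.
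\end{example}

\section{Related Work}

The closest work is~\cite{SWKO}, whose derivation method we analyse. Synthesised martingales were combined with optional stopping and hints about the terminal state already in~\cite{BEFH}. For random walks, the resulting equations are Wald's identities~\cite{Wald,Gut}. Conditions for their validity, and extensions to polynomial martingales, are studied in~\cite{Miller,dlPL,KdlP}. Our question is what finitely many valid identities determine, and we know of no earlier degree lower bound for it.

Polynomial sub- and supermartingales~\cite{KUH,WHR} may use the guard as a hypothesis at intermediate states. So do the moment hierarchies for exit problems of diffusions, for which convergence and rates are known~\cite{HJV,STL}. These methods have more premises than a model must satisfy, and our lower bound does not apply to them. Renewal arguments also go further. For Figure~\ref{fig:loop}, Lorden's inequality~\cite{Lorden} gives $\E(k_T)\le2x_0+\frac43$. By Corollary~\ref{cor:table}, this does not follow from $S_0$ and invariants of degree $cx_0$.

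Proving degree lower bounds by exhibiting false moments is standard in proof complexity, as in Grigoriev's bound for knapsack~\cite{Grigoriev}. We also borrow several analytic techniques: exponential tilting~\cite{BR}, local limit estimates by Fourier smoothing~\cite{Stone}, and the replacement of a weight by a polynomial in Bernstein inequalities~\cite{Lubinsky}. Evaluating Wald's identity at complex roots, as in Appendix~\ref{app:upper}, goes back to~\cite{Wald}.

\section{Conclusion}

For drifting loops, polynomial invariants and postconditions leave the overshoot undetermined until the degree is proportional to the initial value. On the running example of~\cite{SWKO} this order is exact, and several bounds obtained at degree two are already the best available up to degree $cx_0$. Sharper bounds at low degree therefore need premises of another kind. We have not treated other eigenvalues on the unit circle, samples without an exponential moment, or more general guards.

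\appendix

\section{Proofs of Theorems~\ref{thm:perturb} and~\ref{thm:post}}\label{app:lower}

Put $n=\lfloor x_0/\mu\rfloor$. Positive constants $c,C$ may change from line to line. They depend on the loop, and on $R$ and $E$ where these occur. They never depend on the initial state, on a polynomial, or on the parameters $\delta,b,\beta$ below. We assume throughout that $n$ is large in terms of all fixed parameters.

\subsection{Normal Coordinates}

Define $u_k$ for all $k$ by ignoring the guard. If $\Pi v=0$, then $A^jv$ decays exponentially, whereas the moments of the iterates grow polynomially. Iterate the invariance equation $j$ times from $(k,u)$ and from $(k,u+v)$, with the same samples, and let $j\to\infty$. This gives $p(k,u+v)=p(k,u)$. So invariants depend only on $k$ and $\Pi u$. Likewise $x(u)=x(\Pi u)$, since $x\circ A=x$.

Let $m=\dim V$ and $\eta_l=\Pi(r_l-\E r)$. On $V$ the map $L=A-I$ is nilpotent, so $A^t=\sum_j\binom tjL^j$ is a polynomial in $t\in\R$. Choose a decomposition $V=\bigoplus_jV_j$ with $L^jV=\bigoplus_{i\ge j}V_i$. Let $P_j$ be its projections and put $D=\sum_jn^{-j}P_j$. Since $DL^j=n^{-j}(P_jL^j+O(1/n))$, we have
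\begin{equation}\label{eq:scale}
\|DA^{-t}\|\le C(1+t/n)^m\quad(t\ge0),\qquad
DA^{-t}=F(t/n)+O(1/n)\quad(0\le t\le2n),
\end{equation}
where $F(s)=\sum_j(-s)^jP_jL^j/j!$. Define
\[
\zeta_l=DA^{-l}\eta_l,\qquad
U_k=\zeta_1+\dots+\zeta_k=DA^{-k}\Pi(u_k-\E u_k),\qquad Y_k=(k,U_k).
\]
Identify $V$ with $\R^m$ so that the first coordinate is the functional $-x$. This functional vanishes on $LV$, so it is unchanged by $D$ and $A$. Hence
\[
\xi_l=\mu+\zeta_l^{(1)},\qquad x_k=x_0-\mu k-U_k^{(1)} .
\]
The guard boundary is the hyperplane $\Gamma=\{(t,U)\in\R^{1+m}:\mu t+U^{(1)}=x_0\}$. Put
\[
w_*=(x_0/\mu,0),\qquad \Gamma(\delta)=\{w\in\Gamma:|w-w_*|\le\delta n\}.
\]
On $\Gamma$, the quantities $|U|$ and $|w-w_*|$ are comparable. Write $o=-x_T$, and let $\bar Y=Y_T-(0,oe_1)\in\Gamma$ be the terminal point with its overshoot removed.

An invariant $p$ of degree $d$ becomes the polynomial $f(t,U)=p(t,\Pi\E u_t+A^tD^{-1}U)$, which satisfies $f(Y_k)=p(X_k)$. It has degree at most $Nd$, because $\Pi\E u_t$ is a polynomial in $t$ of degree at most $N$. With $\zeta_t=DA^{-t}\eta$, invariance reads
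\begin{equation}\label{eq:harm}
f(t-1,U)=\E f(t,U+\zeta_t).
\end{equation}
Both sides are polynomials, so this holds for all real $t$. Let $\HH_\beta$ be the space of all polynomial solutions of \eqref{eq:harm} of degree at most $\beta n$. It is closed under the derivatives $\partial_i=\partial/\partial U^{(i)}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item $\Cov(U_k)\succeq cnI$ for $k\ge n/4$.
\item Let $\Xi=1+n^{-1}\sum_{l\le T}(1+|\eta_l|)$. Then $\max_{k\le T}|Y_k|\le Cn\Xi^{m+1}$. All moments of $\Xi$ are finite, and $\E\,\Xi^q\le C^q$ for $1\le q\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:scale}, $n^{-1}\Cov(U_{\lfloor n/4\rfloor})$ tends to $\int_0^{1/4}\Cov(F(s)\eta)\,ds$. A vector $\theta$ in the kernel of this matrix satisfies $\theta\cdot P_jL^j\eta=0$ almost surely, for every $j$. The support of $\eta$ spans $V$ modulo $LV$, and $P_jL^j$ vanishes on $LV$. So $\theta$ annihilates $P_jL^jV=V_j$ for every $j$, and $\theta=0$.

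(ii) The first bound follows from \eqref{eq:scale}. For $k\ge2n$, Chernoff bounds show that both $T>k$ and $\sum_{l\le k}(1+|\eta_l|)>2k\,\E(1+|\eta|)$ have probability at most $e^{-ck}$. Hence $\Prob(\Xi>t)\le e^{-cnt}$ for $t\ge C$. Integration gives $\E\,\Xi^q\le C^q+(q/(cn))^q$ for $q\ge1$.
\end{proof}

By (ii) and dominated convergence, $\E f(Y_T)=f(0)$ for every $f\in\HH_\beta$.

\subsection{The Exit Distribution}

For $l,k\le2n$ let $\psi_l(\theta)=\log\E e^{\theta\cdot\zeta_l}$ and $\Psi_k=\sum_{l\le k}\psi_l$. Under the tilted measure $\Prob_\theta$ the $\zeta_l$ remain independent, and their laws acquire the densities $e^{\theta\cdot\zeta_l-\psi_l(\theta)}$. By \eqref{eq:scale}, the $\zeta_l$ have a uniform exponential moment, so the first three derivatives of $\psi_l$ are uniformly bounded near $0$. Using Lemma~\ref{lem:basic}(i), fix $\theta_0>0$ such that, for $|\theta|\le\theta_0$ and $n/4\le k\le2n$,
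\begin{equation}\label{eq:tilt}
\E_\theta e^{2\theta_0|\zeta_l|}\le C,\qquad \E_\theta\xi_l\ge\mu/2,\qquad cnI\preceq\nabla^2\Psi_k(\theta)\preceq CnI .
\end{equation}
Fix a small $\delta_0\le\frac18$. For $w=(t,z)$ with $|w-w_*|\le2\delta_0n$, define
\[
J(w)=\max_{|\theta|\le\theta_0}\big(\theta\cdot z-\Psi_{\lfloor t\rfloor}(\theta)\big),\qquad
\omega(w)=n^{-m/2}e^{-J(w)} .
\]
By \eqref{eq:tilt}, the maximiser $\theta(w)$ has norm at most $C|z|/n$. For small $\delta_0$ it is an interior point, so $\E_{\theta(w)}U_{\lfloor t\rfloor}=z$. Also $J(w)$ is comparable to $|z|^2/n$, and therefore
\begin{equation}\label{eq:quad}
c|w-w_*|^2/n\le J(w)\le C|w-w_*|^2/n\qquad(w\in\Gamma(\delta_0)).
\end{equation}

\begin{lemma}\label{lem:taylor}
For each $w$ in the domain of $J$ there is a vector $a_w$, with $|a_w|\le C|w-w_*|/n$, such that for all $w'$ in that domain
\[
|J(w')-J(w)-a_w\cdot(w'-w)|\le C+C|w'-w|^2/n .
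\]
\end{lemma}

\begin{proof}
Rounding the times costs $O(1)$, so let $w=(k,z)$ and $w'=(k',z')$ have integer times. Put $\theta=\theta(w)$. By strong concavity,
\[
0\le J(w')-\big(\theta\cdot z'-\Psi_{k'}(\theta)\big)\le C|z'-\nabla\Psi_{k'}(\theta)|^2/n\le C|w'-w|^2/n .
\]
By \eqref{eq:scale}, $|\psi_l(\theta)-\psi_k(\theta)|\le C|l-k|/n$. Hence $\Psi_{k'}(\theta)-\Psi_k(\theta)=(k'-k)\psi_k(\theta)+O((k'-k)^2/n)$. Take $a_w=(-\psi_k(\theta),\theta)$.
\end{proof}

\begin{lemma}\label{lem:llt}
There is a constant $K\ge2$ such that, for $|\theta|\le\theta_0$ and $n/4\le k\le2n$,
\[
\sup_z\Prob_\theta(|U_k-z|\le K)\le Cn^{-m/2},\qquad
\Prob_\theta(|U_k-\E_\theta U_k|\le K)\ge cn^{-m/2}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $U_k-\E_\theta U_k$ under $\Prob_\theta$. We have
\[
|\E_\theta e^{is\cdot\zeta_l}|^2\le\exp\big(-s^\top\nabla^2\psi_l(\theta)s+C|s|^3\big).
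\]
So $|\chi(s)|\le e^{-cn|s|^2}$ on a fixed ball $|s|\le s_0$. Choose a Schwartz function $g\ge0$ with $g(0)>0$ and Fourier transform supported in that ball. Fourier inversion gives $\E_\theta g(U_k-z)\le Cn^{-m/2}$ for all $z$. Covering by small balls proves the first bound for any fixed $K$.

Choose $K$ so that $\tilde g(y)=(K^2-|y|^2)g(y)$ has positive integral. Its Fourier transform is supported in the same ball. Put $\Sigma=\nabla^2\Psi_k(\theta)/n$. Then $\chi(s/\sqrt n)=e^{-s^\top\Sigma s/2}+o(1)$ for bounded $s$, uniformly in $k$ and $\theta$. Fourier inversion and dominated convergence give
\[
n^{m/2}\,\E_\theta\tilde g(U_k-\E_\theta U_k)=\det(2\pi\Sigma)^{-1/2}\textstyle\int\tilde g+o(1)\ge c .
\]
The second bound follows, since $\tilde g(y)\le C1_{\{|y|\le K\}}$.
\end{proof}

The next lemma compares the exit distribution with $\omega$, including at points of exponentially small probability.

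\begin{lemma}\label{lem:exit}
Let $E=(-\infty,0)$, or let $E$ be persistent and $x_0\in\mathbb G$. There is a constant $R_0$ such that, for all $w\in\Gamma(\delta_0)$ and $i\in\N$,
\begin{enumerate}[(i)]
\item $\Prob(|Y_T-w|\le R_0,\ x_T\in E)\ge c\,\omega(w)$;
\item $\Prob(|\bar Y-w|\le1,\ i\le o\le i+1)\le Ce^{-\theta_0i}\omega(w)$.
\end{enumerate}
Moreover, for each $\delta>0$ there is $\kappa(\delta)>0$ with $\Prob(\bar Y\notin\Gamma(\delta))\le e^{-\kappa(\delta)n}$.
\end{lemma}

\begin{proof}
Write $w=(t,z)$.

(i) Let $h>K$ be a large constant and $k=\lfloor t\rfloor$. Obtain $z'$ from $z$ by changing its first coordinate so that $x_0-\mu k-z'^{(1)}=h$. Put $\theta=\theta(k,z')$ and $G=\{|U_k-z'|\le K\}$. Then $\Prob_\theta(G)\ge cn^{-m/2}$, and $|x_k-h|\le K$ on $G$.

If $G$ occurs and $T\le k$, then $\xi_{k-l+1}+\dots+\xi_k\le K-h$ for some $l\ge1$. By \eqref{eq:tilt} and a Chernoff bound, this inequality has $\Prob_\theta$-probability at most $Ce^{-c(h+l)}$. For $l\le n/4$, requiring $G$ as well contributes a factor $Cn^{-m/2}$, by Lemma~\ref{lem:llt} for the independent vector $U_{k-l}$. Thus
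\[
\Prob_\theta(G,\ T\le k)\le Ce^{-ch}n^{-m/2}+Ce^{-cn},
\]
with constants independent of $h$. Fix $h$ so large that $\Prob_\theta(G,\ T>k)\ge cn^{-m/2}$, and that from every possible value $x_k\ge h-K$ the loop ends in $E$ with probability at least some $2c_0>0$. Undoing the tilt and using Lemma~\ref{lem:taylor},
\[
\Prob(G,\ T>k)\ge c\,\omega(k,z')\ge c\,\omega(w).
\]
On this event $x_k\le h+K$. So, given the first $k$ steps, both $T-k$ and $\sum_{k<l\le T}|\zeta_l|$ are below a suitable constant with probability at least $1-c_0$. This proves (i).

(ii) The event forces $T=k$ for one of at most three integers $k$. It also forces $|U_k-z-ie_1|\le2$, and $\xi_k\ge i$ because $x_{k-1}\ge0$. Take $\theta=\theta(w)$. Conditioning on $\zeta_k$ and using Lemma~\ref{lem:llt} and \eqref{eq:tilt}, these two conditions have $\Prob_\theta$-probability at most $Cn^{-m/2}e^{-2\theta_0i}$. Where they hold, the likelihood ratio $e^{\Psi_k(\theta)-\theta\cdot U_k}$ is at most $Ce^{\theta_0i-J(w)}$.

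For the last claim, fix a small $\delta'>0$. Outside an event of exponentially small probability, $\max_{k\le2n}|U_k|\le\delta'n$. In that case $T\le2n$ and $o\le\xi_T\le\mu+2\delta'n$, so $|\bar Y-w_*|\le C\delta'n$.
\end{proof}

\subsection{Bernstein Inequalities}

For $0<\delta\le\delta_0$, put $\|q\|=\int_{\Gamma(\delta)}|q|\,\omega$, with respect to Lebesgue measure on $\Gamma$.

\begin{lemma}[Along the Boundary]\label{lem:tangent}
For all $\delta\in(0,\delta_0]$ and $b>0$ there is $\beta>0$ such that every polynomial $q$ on $\Gamma$ of degree at most $\beta n$ satisfies
\begin{enumerate}[(i)]
\item $|q|+|\nabla q|\le e^{bn}\|q\|$ on $\Gamma(\delta)$;
\item $\|\partial_vq\|\le C\delta\|q\|$ for every unit vector $v$ parallel to $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a cube in $\Gamma(\delta)$ with centre $w_*$ and side $\rho n$, where $\rho$ is small and fixed. By \eqref{eq:quad}, the average of $|q|$ over it is at most $e^{C\rho^2n}\|q\|$. Expand $q$ in products of Legendre polynomials on this cube. This bounds $|q|+|\nabla q|$ on $\Gamma(\delta)$ by $(C/\rho)^{\beta n}$ times the average. Choose $\rho$ and then $\beta$ small.

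(ii) Decreasing $b$ only strengthens (i), so we may assume that $b$ is a small multiple of $\delta^2$, and that $\beta\le\delta^2$. By (i) and \eqref{eq:quad}, the region $\Gamma(\delta)\setminus\Gamma(\delta/2)$ contributes at most $Cn^me^{(b-c\delta^2)n}\|q\|\le\delta\|q\|$.

Now let $w\in\Gamma(\delta/2)$ and $\ell=\delta n/2$. For $|s|\le\ell$, Lemma~\ref{lem:taylor} gives
\[
\omega(w+sv)\ge c\,\omega(w)e^{g(s)},\qquad\text{where } g(s)=-s\,a_w\cdot v-Cs^2/n .
\]
Here $|g(s)|\le C_1\delta^2n$. Let $\exp_j$ be the Taylor polynomial of $\exp$ of degree $j=\lceil6C_1\delta^2n\rceil$. For $|y|\le j/6$ its remainder is at most $e^{|y|}(e/6)^{j}\le e^{-|y|}$, so $|\exp_j(y)|\le2e^y$. Hence the polynomial $Q(s)=q(w+sv)\exp_j(g(s))$ satisfies
\[
|Q(s)|\,\omega(w)\le C\,(|q|\omega)(w+sv)\quad(|s|\le\ell),\qquad
Q'(0)=\partial_vq(w)-(a_w\cdot v)\,q(w).
\]
Its degree is at most $M=\lceil\beta n\rceil+2j\le C\delta^2n$.

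M.~Riesz's interpolation formula~\cite[Chapter~X]{Zygmund} provides nodes $\phi_i$ and coefficients $\lambda_i$, with $\sum_i|\lambda_i|=M$, such that $G'(0)=\sum_i\lambda_iG(\phi_i)$ for all trigonometric polynomials $G$ of degree at most $M$. Apply it to $G(\phi)=Q(\ell\sin\phi)$ and put $s_i=\ell\sin\phi_i$. We obtain
\[
(|\partial_vq|\omega)(w)\le C\delta\,(|q|\omega)(w)+\frac C\ell\sum_i|\lambda_i|\,(|q|\omega)(w+s_iv).
\]
The $s_i$ and $\lambda_i$ do not depend on $w$. Integrate over $\Gamma(\delta/2)$ and use $M/\ell\le C\delta$.
\end{proof}

For a general polynomial, the values on $\Gamma$ say nothing about the derivative across $\Gamma$. For invariants they do, because the drift is nonzero. We write $\osc_\rho f(w)=\sup_{|y|\le\rho}|f(w+y)-f(w)|$, where $y$ ranges over $\R^{1+m}$.

\begin{lemma}[Across the Boundary]\label{lem:normal}
Let $\delta$ be small and let $\beta$ be as in Lemma~\ref{lem:tangent}. For all $f\in\HH_\beta$, $\alpha\in\N^{1+m}$ and $\rho>0$,
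\[
\|\partial^\alpha f\|\le(C\delta)^{|\alpha|}\|f\|,\qquad
\|\osc_\rho f\|\le(e^{C\delta\rho}-1)\|f\| .
\]
\end{lemma}

\begin{proof}
The vector $\tau=(1,-\mu e_1)$ is parallel to $\Gamma$. Apply \eqref{eq:harm} at $(t,U+\mu e_1)$ and expand in $U$. Since $\E\zeta_t=0$, for $w=(t,U)$ we get
\begin{equation}\label{eq:lateral}
f(w-\tau)-f(w)=\mu\,\partial_1f(w)+\sum_{|\gamma|\ge2}\frac{\E(\mu e_1+\zeta_t)^\gamma}{\gamma!}\,\partial_U^\gamma f(w).
\end{equation}
On $\Gamma(\delta)$ the coefficients in the sum are at most $C^{|\gamma|}$ in absolute value, by the exponential moment. By Taylor's formula and Lemma~\ref{lem:tangent}(ii), the left side has norm at most $C\delta\|f\|$. So do $\partial_2f,\dots,\partial_mf$, which are derivatives along $\Gamma$.

Put $B(f)=\max_{1\le i\le m}\|\partial_if\|$. We show $B(f)\le s\|f\|$, for a suitable $s=O(\delta)$, by induction on the degree of $f$ in $U$. Degree zero is trivial. The $U$-derivatives of $f$ lie in $\HH_\beta$ and have smaller degree in $U$. So the induction hypothesis gives $\|\partial_U^\gamma f\|\le s^{|\gamma|-1}B(f)$. If $s$ is below a fixed constant, \eqref{eq:lateral} yields
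\[
B(f)\le C_2\delta\|f\|+C_2s\,B(f),
\]
with $C_2$ independent of $s$, $\delta$ and the degree. The induction closes with $s=2C_2\delta$, once $\delta$ is so small that $C_2s\le\frac12$.

Since $\partial_t=\partial_\tau+\mu\partial_1$, each $\partial^\alpha f$ expands into derivatives along $\Gamma$ of the polynomials $\partial_1^jf\in\HH_\beta$. The coefficients sum to at most $(1+\mu)^{|\alpha|}$. This proves the first bound. The second follows from $\osc_\rho f\le\sum_{\alpha\ne0}\rho^{|\alpha|}|\partial^\alpha f|/\alpha!$.
\end{proof}

\subsection{Constructing the Models}

\begin{proposition}\label{prop:main}
For all $R\ge1$ and $\varepsilon\in(0,1)$ there is $\beta>0$ such that the following holds for large $n$. Let $Y'$ be a random point with $|Y'|\le Rn\Xi^{m+1}$, and with $|Y'-Y_T|\le R(1+o)$ whenever $\bar Y\in\Gamma(\delta_0)$. Then there is a random variable $W$ with $|W-1|\le\varepsilon$ and $\E(Wf(Y'))=f(0)$ for all $f\in\HH_\beta$.
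\end{proposition}

\begin{proof}
We choose $\delta$, $b$ and $\beta$ small, in this order. Let $f\in\HH_\beta$.

\emph{Step 1: the norm is controlled by the exit distribution.}
By Lemma~\ref{lem:exit}(i) with $E=(-\infty,0)$, every $w\in\Gamma(\delta)$ satisfies
\[
c\,\omega(w)\big(|f(w)|-\osc_{R_0}f(w)\big)\le\E\big(|f(Y_T)|\,1_{\{|Y_T-w|\le R_0\}}\big).
\]
Integrate over $w$. For small $\delta$, Lemma~\ref{lem:normal} gives $\|\osc_{R_0}f\|\le\frac12\|f\|$, and so
\begin{equation}\label{eq:norm}
\|f\|\le C\,\E|f(Y_T)| .
\end{equation}

\emph{Step 2: typical runs.}
Let $G=\{\bar Y\in\Gamma(\delta/2)\}$. Suppose that $G$ occurs and $i\le o\le i+1$. Every $w\in\Gamma$ with $|w-\bar Y|\le1$ lies in $\Gamma(\delta)$, and is within $\rho_i=(R+1)(i+2)$ of both $Y_T$ and $Y'$. Hence $|f(Y_T)-f(Y')|\le2\osc_{\rho_i}f(w)$. Average over these $w$ and apply Lemmas~\ref{lem:exit}(ii) and~\ref{lem:normal}. For small $\delta$,
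\[
\E\big(|f(Y_T)-f(Y')|\,1_G\big)\le C\sum_{i\ge0}e^{-\theta_0i}\big(e^{C\delta\rho_i}-1\big)\|f\|\le C\delta\|f\| .
\]

\emph{Step 3: the remaining runs.}
Lemmas~\ref{lem:tangent}(i) and~\ref{lem:normal} give $|\partial^\alpha f(w_*)|\le e^{bn}(C\delta)^{|\alpha|}\|f\|$. Taylor's formula at $w_*$ then shows, for small $\delta$ and all $y\in\R^{1+m}$,
\[
|f(y)|\le e^{bn}\|f\|\sum_{j\le\beta n}\frac{|y-w_*|^j}{j!}
\le e^{bn}\Big(\frac e\beta\Big)^{\beta n}\Big(1+\frac{|y-w_*|}n\Big)^{\beta n}\|f\| .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:basic}(ii) and the last claim of Lemma~\ref{lem:exit},
\[
\E\big(|f(Y_T)-f(Y')|\,1_{G^c}\big)\le2e^{bn}(C/\beta)^{\beta n}e^{-\kappa(\delta/2)n/2}\|f\| .
\]
For small $b$ and $\beta$ and large $n$, this is at most $\delta\|f\|$.

\emph{Step 4: duality.}
Steps 2 and 3 and \eqref{eq:norm} give $\E|f(Y_T)-f(Y')|\le C\delta\,\E|f(Y_T)|$. Take $C\delta\le\varepsilon/2$. Then $\E|f(Y_T)|\le2\,\E|f(Y')|$. Since $\E f(Y_T)=f(0)$, we obtain
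\[
|f(0)-\E f(Y')|\le\varepsilon\,\E|f(Y')| .
\]
So $f(Y')\mapsto f(0)-\E f(Y')$ is a well-defined linear functional of norm at most $\varepsilon$ on a subspace of $L^1$. By the Hahn--Banach theorem it is integration against a random variable $W-1$ with $|W-1|\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
The state $(T,u_T+\Delta)$ has normal coordinates $Y'=Y_T+(0,DA^{-T}\Delta)$. By \eqref{eq:scale},
\[
|Y'-Y_T|\le CR(1+T/n)^m(1+o).
\]
If $\bar Y\in\Gamma(\delta_0)$, then $T\le2n$. In every case $1+T/n\le\Xi$ and $1+o\le1+\xi_T\le Cn\Xi$. So Proposition~\ref{prop:main} applies, with a larger $R$. For small $c$, every invariant of degree at most $cx_0$ corresponds to an element of $\HH_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Given a run, put $w=\bar Y$ if $\bar Y\in\Gamma(\delta_0)$, and $w=w_*$ otherwise. Draw $X'$ as the terminal state of a second run, conditioned on the event of Lemma~\ref{lem:exit}(i) for this $w$. Then $x'\in E$. For fixed $n$, the probabilities of these events are bounded below. So the law of $X'$ has a bounded density with respect to that of $X_T$, and it has all moments.

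The normal coordinates $Y'$ of $X'$ satisfy $|Y'-w|\le R_0$. Hence $|Y'|\le Cn$, and $|Y'-Y_T|\le R_0+o$ when $\bar Y\in\Gamma(\delta_0)$. Apply Proposition~\ref{prop:main} with $\varepsilon=\frac12$. The measure $\nu(\cdot)=\E(W1_{\{X'\in\cdot\}})$ is the required model.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Take any sequence of $d$-models $\nu$ on $S_0$ along which $x_0\to\infty$ and $d/x_0\to\infty$. Write $o=-x\in[0,1]$ and $s=x_0+o$, so that eventually $s\le d$. Since $\int k\,d\nu=2x_0+2\int o\,d\nu$, it suffices to prove $\int o\,d\nu\to\frac13$.

Let $\varphi(\theta)=\E e^{\theta\xi}=(e^\theta-1)/\theta$. Let $\Lambda$ be the analytic solution of $\varphi(\Lambda(t))=e^{-t}$ with $\Lambda(0)=0$, defined on a neighbourhood of a disc $|t|\le\rho$. Since $\E e^{t+\xi\Lambda(t)}=1$, the polynomials
\[
Q_j(k,s)=\partial_t^j\,e^{tk+s\Lambda(t)}\big|_{t=0}
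\]
are invariants of degree at most $j$. So $\int Q_j\,d\nu=0$ for $1\le j\le d$.

\paragraph{Step 1: the counter has a light tail.}
Leibniz's rule gives
\[
Q_{j+1}=kQ_j+s\sum_{i=0}^j\binom ji\Lambda^{(i+1)}(0)\,Q_{j-i},\qquad|\Lambda^{(i+1)}(0)|\le C\,i!\,\rho^{-i}.
\]
Let $k\ge C_1d$, with $C_1$ large. By induction, $\frac k2Q_j\le Q_{j+1}\le2kQ_j$ for $j<d$. Indeed, the earlier cases give $0<Q_{j-i}\le(2/k)^iQ_j$, so the second term has absolute value at most $Cd\sum_i(2d/(\rho k))^iQ_j\le\frac k2Q_j$. Thus
\[
(k/2)^j\le Q_j\le(2k)^j\qquad(j\le d,\ k\ge C_1d).
\]
For $k<C_1d$, Cauchy's estimate gives $|Q_d|\le(Cd)^d$. Since $\int Q_d\,d\nu=0$, we conclude that $\int k^d\,d\nu\le(C_2d)^d$ for some $C_2\ge C_1$. With $K=eC_2d$, it follows that
\begin{equation}\label{eq:tail}
\int_{k>K}|Q_j|\,d\nu\le(2K)^je^{-d}\qquad(0\le j\le d).
\end{equation}

\paragraph{Step 2: an approximate Wald identity.}
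Let $\Phi(t)=\int_{k\le K}e^{tk+s\Lambda(t)}d\nu-1$. By \eqref{eq:tail}, $|\Phi^{(j)}(0)|\le(2K)^je^{-d}$ for $j\le d$. Also $|\Phi|\le e^{Cd}$ on $|t|\le\rho$. On a sufficiently small fixed disc $|t|\le\rho'$, the Taylor series therefore gives
\[
|\Phi(t)|\le e^{-d+2K\rho'}+2e^{Cd}(\rho'/\rho)^d\le3e^{-d/2}.
\]
Define
\[
G(\theta)=\int_{k\le K}e^{\theta o}\varphi(\theta)^{-k}\,d\nu-e^{-\theta x_0}.
\]
Since $k$ is an integer, $G$ is analytic wherever $\varphi\ne0$. We have $G(\Lambda(t))=e^{-x_0\Lambda(t)}\Phi(t)$ and $x_0/d\to0$. So eventually $|G|\le e^{-d/3}$ on a fixed neighbourhood of $0$. On the set
\[
\Omega=\{\theta:\operatorname{Re}\theta>0,\ |\varphi(\theta)|>1\}
\]
we have $|G(\theta)|\le e^{\operatorname{Re}\theta}+1$.

\paragraph{Step 3: continuation to the roots of $\varphi=1$.}
Fix $\theta_*\ne0$ with $\varphi(\theta_*)=1$. Constants in this step may depend on $\theta_*$. We have $\operatorname{Re}\theta_*>0$, since $|\varphi|<1$ at all nonzero points of the closed left half-plane. Also $\varphi'(\theta_*)=1$. For $t>0$,
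\[
\varphi(\theta_*+t)=\frac{e^t\theta_*+e^t-1}{\theta_*+t}
\]
has modulus greater than $1$, as one sees by comparing real and imaginary parts. So this ray lies in $\Omega$. A vertical segment far to the right joins it, within $\Omega$, to the positive real axis, which also lies in $\Omega$.

Near $\theta_*$ use the conformal coordinate $\sigma=\log\varphi(\theta)$, in which $\Omega$ is $\{\operatorname{Re}\sigma>0\}$. For a small fixed $b>0$, the disc $|\sigma-b|<b$ lies in the component of $\Omega$ that contains the positive real axis. The two-constants theorem~\cite[Section~4.3]{Ransford} propagates smallness through this component: a function analytic and bounded by $1$ on a domain, and bounded by $\epsilon\le1$ on a given subdisc, is bounded by $\epsilon^c$ on a given compact subset. Applied on a bounded subdomain, it gives $|G|\le Ce^{-cd}$ for $|\sigma-b|\le b/2$. Hadamard's three-circles theorem on $|\sigma-b|\le b$ then gives
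\[
|G|\le Ce^{-cd\sigma}\qquad\text{for real }\sigma\in(0,b/2).
\]
Choose $\sigma=(dx_0)^{-1/2}$. Then $d\sigma\to\infty$, so $G(\theta)\to0$ at the corresponding points $\theta\to\theta_*$. Moreover $e^{-\theta x_0}\to0$, $\nu(k>K)\le e^{-d}$, and
\[
\int|1-\varphi(\theta)^{-k}|\,d\nu=\int(1-e^{-\sigma k})\,d\nu\le\sigma(2x_0+2)\to0 .
\]
Therefore $\int e^{\theta_*o}\,d\nu\to0$.

\paragraph{Step 4: the roots determine the overshoot.}
Let $\lambda$ be a subsequential limit of the laws of $o$ on $[0,1]$, and let $\hat\lambda(\theta)=\int e^{\theta o}d\lambda$. The nonzero roots of $e^\theta-1-\theta$ are simple, and $\hat\lambda$ vanishes at them by Step 3. So
\[
f(\theta)=\frac{\theta^2\hat\lambda(\theta)}{e^\theta-1-\theta}
\]
is entire. Consider the square $|\operatorname{Re}\theta|,|\operatorname{Im}\theta|\le2\pi j$, for a large integer $j$. On its boundary the denominator has modulus at least $\frac14\max(1,|e^\theta|)$. This is clear on the vertical sides. On the horizontal sides, the modulus is at least $2\pi j$, by the imaginary part, and also at least $|e^\theta|-1-4\pi j$.

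Hence $|f|\le4|\theta|^2$ on these boundaries, and $f$ is a polynomial by Cauchy's estimates. It is $O(|\theta|)$ on the negative real axis, so $f=a_0+a_1\theta$. Inverting the transform gives
\[
\lambda=\big(a_0(1-o)+a_1\big)\,do-a_1\,\mathrm{Dirac}_0 .
\]
Positivity of the atom gives $a_1\le0$, and positivity near $o=1$ gives $a_1\ge0$. So $\lambda$ has density $2(1-o)$, whose mean is $\frac13$. This holds for every subsequential limit, which proves the theorem. \qed

\end{document}
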